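# ASYMPTOTIC LIMITS OF MUTUAL COHERENCE IN THE RECONSTRUCTION OF SPARSE MULTIVARIATE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest mutual coherence $\mu$ of a matrix obtained by sampling $n=N^d$ tensor product polynomials at $m$ arbitrary nodes of $[-1,1]^d$ with arbitrary row weights. Let $d$ be fixed, $m\to\infty$ and $n/m\to\infty$. The Welch bound gives $\liminf m\mu^2\ge1$, and trigonometric polynomials attain this constant. For Chebyshev polynomials we prove $\liminf m\mu^2\ge 2^d$ and show that this constant is best possible for every $d$. For odd $d\ge3$ it is attained by explicit weighted nodes whenever $N^{d-1}\le m=o(N^d)$. For Legendre polynomials we prove $\liminf m\mu^2>\frac52(4/\pi)^{2d-2}$, and we construct weighted nodes with $\mu=O(m^{-1/2})$ when $N$ is polynomial in $m$. In this regime, coherence guarantees for sparse reconstruction, including the one for quasi-orthogonal matching pursuit, must lose a factor exponential in $d$.

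*Mathematics subject classification:* 41A10, 41A63, 42C10, 94A12.

*Key words:* Sparse polynomial, Mutual coherence, Welch bound, Chebyshev polynomial, Legendre polynomial, Gauss sum.

## 1. Introduction

Mutual coherence is one of the few efficiently checkable certificates for sparse reconstruction. Let $\Lambda=\{0,\dots,N-1\}^d$ and $n=N^d$, where $N\ge2$, and let $\{\phi_j\}_{j\in\Lambda}$ be a tensor product orthogonal system. The task is to reconstruct

$$g(x)=\sum_{j\in\Lambda}c_j\phi_j(x),\qquad \|\mathbf c\|_0\le s,$$

from its values at $m\ll n$ nodes. If the measurement matrix has coherence $\mu<1/(2s-1)$, then both orthogonal matching pursuit and $\ell_1$-minimization succeed [3].

Feng, Huang, Lai and Shen [1] analyze the quasi-orthogonal matching pursuit (QOMP) of [2] through coherence. For random nodes they give the same estimate, of order $m^{-1/2+\varepsilon}$, for the trigonometric, Chebyshev and preconditioned Legendre systems, and they also consider tensor products. Their noiseless recovery condition implies $\mu<1/(4s)$. The only obstruction they record is the Welch bound [4],

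$$\mu^2\ge\frac{n-m}{m(n-1)}.\tag{1.1}$$

We ask how far this approach can be improved by choosing the nodes and the preconditioner in the best possible way, and whether the three systems then still behave alike.

For trigonometric polynomials, difference sets attain (1.1) [5]. Andersson [6], using an estimate of Katz [7], obtained the order $m^{-1/2}$ for all $n$ polynomial in $m$. The standard bound for random nodes has order $\sqrt{(\log n)/m}$ [8]. For tensor product Chebyshev polynomials with $N\le m$, the nodes of Xu and Zhou [9, Lemma 4.2] give $m\mu^2\le(\frac12+o(1))d^24^d$. Lower bounds above (1.1) are known for restricted sampling patterns, such as regular grids for Wigner D-functions [10] and constrained Fourier readouts [11]. We know of no published lower bound showing that an exponential factor is needed when the nodes and weights are free.

In this paper we prove such bounds. For fixed $d$, $m\to\infty$ and $n/m\to\infty$, all choices of nodes in $[-1,1]^d$ and of weights satisfy

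$$\liminf m\mu^2\ge2^d\quad\text{(Chebyshev)},\qquad 
\liminf m\mu^2>\frac52\Big(\frac4\pi\Big)^{2d-2}\quad\text{(Legendre)}.\tag{1.2}$$

The Chebyshev constant is sharp for every $d$. We do not determine the Legendre constant, but we bound it above by $C^d$. In particular, the three systems have three different optimal constants when $d=1$ or $d=2$.

Section 2 collects the facts we need about the three systems. Section 3 proves the Chebyshev bound and its sharpness. Section 4 gives the lower and upper bounds for the Legendre system. Section 5 converts these results into numbers of samples.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change from line to line. Products $\sigma k$ of vectors, and $\cos\theta$, are taken coordinatewise.

### 2.1. Designs and coherence of matrix

A *design* consists of nodes $x_1,\dots,x_m\in[-1,1]^d$ and weights $w_l\ge0$ with $\sum_lw_l=1$. Its measurement matrix is $\Phi_{lj}=\sqrt{w_l}\,\phi_j(x_l)$. Put

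$$\nu=\sum_lw_l\delta_{x_l},\qquad G(j,k)=\int\phi_j\phi_k\,d\nu,\qquad 
\mu=\max_{j\ne k\in\Lambda}\frac{|G(j,k)|}{\sqrt{G(j,j)G(k,k)}},$$

with $\mu=1$ if a column vanishes. The Legendre preconditioning of [1, 12] corresponds to $w_l\propto\prod_i(1-x_{l,i}^2)^{1/2}$.

We write $\mu_T(m,N)$ and $\mu_L(m,N)$ for the infimum of $\mu$ over all designs, for the Chebyshev and Legendre systems respectively. Both are nonincreasing in $m$.

### 2.2. Trigonometric polynomial function system

**Lemma 2.1.** *Let $q$ be a prime power and let $h,H\ge2$ be integers with $H^d<q^h$. There are $q$ points of the torus $(\mathbb R/2\pi\mathbb Z)^d$ whose empirical probability measure $\sigma$ satisfies*

$$\Big|\int e^{\mathrm ik\cdot\theta}d\sigma\Big|\le\frac{h-1}{\sqrt q}\qquad(k\in\mathbb Z^d,\ 0<\|k\|_\infty<H).$$

*Proof.* By [6, Lemma 1], there are real numbers $\omega_1,\dots,\omega_q$ with $|\sum_le^{\mathrm it\omega_l}|\le(h-1)\sqrt q$ for all integers $1\le t\le q^h-2$. Take the points $\omega_l(1,H,\dots,H^{d-1})$. □

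Choose $h=2$, $H=N$ and a prime $q\le m$ with $q\sim m$. Together with (1.1), this shows that the optimal trigonometric coherence satisfies $m\mu^2\to1$ in every dimension, provided $n/m\to\infty$ and $n\le m^2/2$.

### 2.3. Chebyshev orthogonal function system

Here $\phi_j(\cos\theta)=\prod_i\cos j_i\theta_i$. Write $x_l=\cos\theta_l$ and

$$S(k)=\sum_lw_l\prod_{i=1}^d\cos k_i\theta_{l,i},\qquad k\in\mathbb Z^d .$$

The function $S$ is even in each variable. It is the Fourier transform of the probability measure $\tilde\nu$ that spreads $w_l$ equally over the points $(\pm\theta_{l,1},\dots,\pm\theta_{l,d})$. The product formula for cosines gives

$$G(j,k)=2^{-d}\sum_{\sigma\in\{\pm1\}^d}S(j+\sigma k).\tag{2.1}$$

### 2.4. Legendre orthogonal function system

Let $L_j$ be the Legendre polynomials, orthonormal for $dx/2$. We use the same symbol for their tensor products. We need the recurrence

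$$xL_j=a_{j+1}L_{j+1}+a_jL_{j-1},\qquad a_0=0,\quad a_j=\frac j{\sqrt{4j^2-1}}\ \ (j\ge1),\tag{2.2}$$

and Laplace's formula [13, §8.21]: locally uniformly on $(0,\pi)$, as $j\to\infty$,

$$e^{\mathrm ij\theta}L_j(\cos\theta)=\overline{y(\theta)}+y(\theta)e^{2\mathrm ij\theta}+o(1),\qquad 
y(\theta)=\frac{e^{\mathrm i(\theta/2-\pi/4)}}{\sqrt{\pi\sin\theta}}.\tag{2.3}$$

Stieltjes' integral [13, §4.8] states that $\sqrt{\sin\theta}\,L_j(\cos\theta)=\operatorname{Im}\big(e^{\mathrm i(j+1)\theta}A_j(\theta)\big)$, where

$$A_j(\theta)=\frac2\pi\sqrt{(2j+1)\sin\theta}\int_0^1\frac{t^j\,dt}{\sqrt{(1-t)(1-te^{2\mathrm i\theta})}} .$$

Since $|1-te^{2\mathrm i\theta}|\ge\sin\theta$ and $\int_0^1t^j(1-t)^{-1/2}dt\le C/\sqrt{j+1}$, we have

$$|A_j(\theta)|\le C,\qquad|A_j'(\theta)|\le C/\sin\theta\qquad(j\ge0,\ 0<\theta<\pi).\tag{2.4}$$

Finally, Fejér's positivity theorem for second Cesàro means [14], combined with the Legendre product formula, gives

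$$\sum_{r=0}^M\binom{M-r+2}2L_r(x)L_r(x')\ge0\qquad(x,x'\in[-1,1]).\tag{2.5}$$

### 2.5. Boxes in dense sets

The following is the standard counting form of Erdős' box theorem [15].

**Lemma 2.2.** *Let $E\subset\{1,\dots,M\}^d$ have density $\delta$. The proportion of pairs $u,v\in\{1,\dots,M\}^d$ with $\prod_i\{u_i,v_i\}\subset E$ is at least $\delta^{2^d}$. If $E$ contains no such box with $u_i\ne v_i$ for all $i$, then $\delta\le(d/M)^{2^{-d}}$.*

*Proof.* For independent uniform variables, the mean of $f(u_1,z)f(v_1,z)$ is at least the square of the mean of $f$, by Cauchy–Schwarz. Start with $f=1_E$ and double the $d$ coordinates in turn. For the last assertion, the proportion of pairs with some $u_i=v_i$ is at most $d/M$. □

## 3. Optimal Coherence of the Chebyshev System

### 3.1. The lower bound

By (2.1), an inner product of two columns is an average of $S$ over a box. Lemma 2.2 supplies boxes on which this average has no cancellation.

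**Theorem 3.1.** *For the Chebyshev system, every design satisfies*

$$\mu^2\Big(1+C_d\,\mu+C_d\,N^{-2^{-d}}\Big)\ge\frac{2^d}m-\frac{8^d}n .\tag{3.1}$$

*In particular, $\liminf m\,\mu_T(m,N)^2\ge2^d$ when $d$ is fixed, $m\to\infty$ and $n/m\to\infty$.*

*Proof.* For $N=2$ the right-hand side is negative. So let $N\ge3$ and $M=\lfloor(N-1)/2\rfloor$. Since $G(0,0)=1$ and $G(k,k)\le1$,

$$|S(k)|=|G(0,k)|\le\mu\qquad(k\in\Lambda\setminus\{0\}).\tag{3.2}$$

Hence (2.1) gives $G(j,j)\le2^{-d}(1+2^d\mu)$ for $j\in\{1,\dots,M\}^d$.

Let $u,v\in\{1,\dots,M\}^d$ satisfy $u_i<v_i$ and $u_i\equiv v_i\pmod2$ for all $i$. Then $j=(v+u)/2$ and $k=(v-u)/2$ are distinct elements of $\{1,\dots,M\}^d$. The average of $S$ over $\prod_i\{u_i,v_i\}$ equals $G(j,k)$, so its absolute value is at most

$$t:=2^{-d}\mu(1+2^d\mu).$$

Within each of the $2^d$ parity classes of $\{1,\dots,M\}^d$, therefore, neither $\{S>t\}$ nor $\{S<-t\}$ contains a nondegenerate box. By Lemma 2.2 and the evenness of $S$, at most $C_dM^{d-2^{-d}}$ points of $\{-M,\dots,M\}^d$ satisfy $|S(k)|>t$. This count includes the $O(M^{d-1})$ points with a zero coordinate.

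We combine this with the Fejér kernel argument from the theory of power sums (cf. [16, Chapter 5]). Let $F(\theta)=\sum_{\|k\|_\infty\le M}f_ke^{\mathrm ik\cdot\theta}$, where $f_k=\prod_i\big(1-\frac{|k_i|}{M+1}\big)$. Then $F\ge0$ and $F(0)=\sum_kf_k=(M+1)^d$. Since $\tilde\nu$ has at most $2^dm$ atoms, keeping only the diagonal gives

$$\sum_kf_kS(k)^2=\iint F(\theta-\theta')\,d\tilde\nu(\theta)\,d\tilde\nu(\theta')\ge\frac{(M+1)^d}{2^dm}.$$

By (3.2) and the preceding count, the left-hand side is at most

$$1+(M+1)^dt^2+C_dM^{d-2^{-d}}\mu^2 .$$

Multiplying by $4^d/(M+1)^d$ and using $M+1\ge N/2$ yields (3.1). The last assertion follows because $\mu\to0$ along any subsequence on which $m\mu^2$ is bounded. □

### 3.2. Explicit optimal nodes in odd dimensions

Let $p$ be an odd prime, and let $W:\mathbb F_p^d\to[0,\infty)$ be nonzero and even in each variable. The *design of $W$* has a node $\cos(2\pi z/p)$ for each $z\in\{0,\dots,\frac{p-1}2\}^d$ with $W(z)>0$. The weight of this node is proportional to $2^{\|z\|_0}W(z)$. For this design,

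$$S(k)=\widehat W(k)/\widehat W(0),\qquad\widehat W(k)=\sum_{z\in\mathbb F_p^d}W(z)e^{2\pi\mathrm ik\cdot z/p}.$$

**Lemma 3.1.** *Suppose that $|\widehat W(k)|\le\eta\widehat W(0)$ for all nonzero $k\in\mathbb F_p^d$, where $2^d\eta<1$. If $N\le(p+1)/2$, then the design of $W$ has $\mu\le2^d\eta/(1-2^d\eta)$.*

*Proof.* The coordinates of $j+\sigma k$ in (2.1) have absolute value less than $p$. If $j\neq k$, none of these vectors vanishes, so $|G(j,k)|\le\eta$. Also $G(j,j)\ge2^{-d}-\eta$. □

**Theorem 3.2.** *Let $d\ge3$ be odd and fixed. If $N\to\infty$ and $N^{d-1}\le m=o(N^d)$, then*

$$\mu_T(m,N)=\frac{2^{d/2}+o(1)}{\sqrt m}.$$

*Proof.* Let $W$ be the indicator of the cone $Q(z):=z_1^2+\dots+z_d^2=0$. Its Fourier transform is a classical computation. Write $e_p(t)=e^{2\pi\mathrm it/p}$ and let $g_p$ be the quadratic Gauss sum, so that $|g_p|=\sqrt p$. Completing squares and using that $d$ is odd, we get

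$$\widehat W(k)=\frac1p\sum_{t\in\mathbb F_p}\sum_ze_p\big(tQ(z)+k\cdot z\big)
=p^{d-1}1_{k=0}+\frac{g_p^d}p\sum_{t\ne0}\Big(\frac tp\Big)e_p\big(-(4t)^{-1}Q(k)\big).$$

The last sum vanishes if $Q(k)=0$ and has modulus $\sqrt p$ otherwise. Thus the cone has $p^{d-1}$ points, and for large $p$ Lemma 3.1 applies with $\eta=p^{-(d-1)/2}$.

At most $2dp^{d-2}$ points of the cone have a zero coordinate. So the design has at most $2^{-d}p^{d-1}+2dp^{d-2}$ nodes. Let $p$ be the largest prime for which this number is at most $m$. The prime number theorem gives $p^{d-1}\sim2^dm$. In particular $(p/2)^{d-1}\sim2m$, so $N\le p/2$ eventually. Hence $m\mu^2\le(1+o(1))4^dm/p^{d-1}=2^d+o(1)$. Theorem 3.1 gives the reverse inequality. □

**Remark 3.1.** Equal weights suffice when $d=3$. If $p\equiv3\pmod4$, the origin is the only point of the cone with a zero coordinate. Deleting it leaves $m=(p^2-1)/8$ equally weighted nodes, with $\eta=1/(p-1)$. For $p>9$ and $N=(p+1)/2$ we obtain $\mu\le8/(p-9)$.

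### 3.3. Sharpness in all dimensions

For general $d$ we use Gauss sums $g(\chi)=\sum_z\chi(z)e_p(z)$ with prescribed arguments. The next lemma is a consequence of classical results and follows Weil's treatment of Jacobi sums [21].

**Lemma 3.2.** *Let $\ell\ge5$ be prime, $\zeta=e^{2\pi\mathrm i/\ell}$ and $\varepsilon>0$, and let $\beta:\mathbb F_\ell^*\to\mathbb R$ be an odd function. For infinitely many primes $p$ there are a character $\chi$ of $\mathbb F_p^*$ of order $\ell$ and an integer $c$ such that*

$$\big|g(\chi^a)/\sqrt p+\zeta^{ca}e^{\mathrm i\beta_a}\big|<\varepsilon\qquad(a\in\mathbb F_\ell^*).$$

*Proof.* Let $\{\cdot\}$ denote the fractional part. The linear map $\varphi\mapsto\big(\sum_t\{at/\ell\}\varphi_t\big)_a$ sends an odd character $\psi$ of $\mathbb F_\ell^*$ to $B_{1,\psi}\bar\psi$. Here $B_{1,\psi}=\sum_t\{t/\ell\}\psi(t)\ne0$ [18, Chapter 4]. So there is a real odd function $\varphi$ with $\beta_a=\sum_t\{at/\ell\}\varphi_t$.

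Let $\sigma_t$ be the automorphism $\zeta\mapsto\zeta^t$. Embed $\mathbb Q(\zeta)$ in the real space $\{(z_t):z_{-t}=\bar z_t\}$ by $\varpi\mapsto(\sigma_t^{-1}\varpi)_t$, and let $U$ be a small ball around $(e^{\mathrm i\varphi_t})_t$. We apply Mitsui's prime number theorem ([19]; see [20, Theorem 1.2.1]). It says that the sum of $\log\operatorname{Norm}(\varpi)$ over the prime elements $\varpi\in XU$ of $\mathbb Z[\zeta]$ with $\varpi\equiv1\pmod\ell$ is asymptotic to a positive multiple of $X^{\ell-1}$ as $X\to\infty$.

Each ideal has boundedly many generators in $XU$, so only $O(X^{(\ell-1)/2})$ of these elements have nonprime norm. We may therefore choose $\varpi\equiv1\pmod\ell$ of arbitrarily large prime norm $p$, with $\arg\sigma_t^{-1}\varpi=\varphi'_t$ for an odd function $\varphi'$ close to $\varphi$. If $U$ is small enough, then $\beta'_a=\sum_t\{at/\ell\}\varphi_t'$ satisfies $|\beta'_a-\beta_a|<\varepsilon$.

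Define $\chi$ by $\chi(z)\equiv z^{-(p-1)/\ell}\pmod\varpi$. By Stickelberger's relation [17, Chapter 14], $g(\chi^a)^\ell$ generates the same ideal as $\prod_t(\sigma_t^{-1}\varpi)^{\ell\{at/\ell\}}$. For $a,b,a+b\ne0$, the Jacobi sum $J=g(\chi^a)g(\chi^b)/g(\chi^{a+b})$ is therefore a unit multiple of

$$\alpha=\prod_t(\sigma_t^{-1}\varpi)^{e_t},\qquad e_t=\{at/\ell\}+\{bt/\ell\}-\{(a+b)t/\ell\}\in\{0,1\}.$$

Since $e_t+e_{-t}=1$, all conjugates of $\alpha$ have modulus $\sqrt p$, as do those of $J$. Hence $-J/\alpha$ is a root of unity. Moreover,

$$p+J=\sum_{z\ne0,1}\big(1-\chi^a(z)\big)\big(1-\chi^b(1-z)\big),$$

so $-J\equiv1\equiv\alpha\pmod{(1-\zeta)^2}$. The only root of unity $\pm\zeta^r$ congruent to $1$ modulo $(1-\zeta)^2$ is $1$. Thus $-J=\alpha=\sqrt p\,e^{\mathrm i(\beta'_a+\beta'_b-\beta'_{a+b})}$.

Put $\kappa_0=1$ and $\kappa_a=-g(\chi^a)e^{-\mathrm i\beta_a'}/\sqrt p$. The last identity, together with $g(\chi^a)g(\chi^{-a})=p$, shows that $\kappa_a\kappa_b=\kappa_{a+b}$ for all $a,b\in\mathbb F_\ell$. Hence $\kappa_a=\zeta^{ca}$ for some $c$. □

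**Theorem 3.3.** *For every $d\ge1$ there is a sequence of designs for the Chebyshev system with $m\to\infty$, $n/m\to\infty$ and $m\mu^2\to2^d$.*

*Proof.* Fix a prime $\ell\equiv1\pmod4$. The Legendre symbol modulo $\ell$ is even, so there is an odd function $\beta$ with $e^{\mathrm id\beta_a}=(\frac a\ell)$. Take $p$ and $\chi$ from Lemma 3.2 with $\varepsilon=1/(d\ell)$. With $\chi(0)=0$, set

$$W(z)=1+\sum_{a=1}^{\ell-1}\chi^a(z_1\cdots z_d).$$

This function equals $\ell$ if $z_1\cdots z_d$ is a nonzero $\ell$th power, $1$ if the product is zero, and $0$ otherwise. It is even in each variable because $\chi(-1)=1$. Its design has $m=(p/2)^d/\ell+O(p^{d-1})$ nodes.

We have $\widehat W(0)=p^d$, and for $k\ne0$,

$$\widehat W(k)=\sum_{a=1}^{\ell-1}g(\chi^a)^d\,\bar\chi^a(k_1\cdots k_d).$$

This vanishes if some $k_i=0$. Otherwise, for some integer $r$,

$$p^{-d/2}|\widehat W(k)|\le\Big|\sum_{a=1}^{\ell-1}\Big(\frac a\ell\Big)\zeta^{ra}\Big|+\ell d\varepsilon\le\sqrt\ell+1 .$$

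Take $N=(p+1)/2$ and let $p\to\infty$. Then $n/m\to\ell$, and Lemma 3.1 gives $\limsup m\mu^2\le2^d(1+\ell^{-1/2})^2$. Now let $\ell\to\infty$, choose a diagonal sequence, and apply Theorem 3.1. □

## 4. Coherence of the Legendre System

### 4.1. The lower bound

There is no exact box identity for Legendre polynomials. Formula (2.3) cannot simply be substituted for it, because nodes may approach the boundary and the error need not be small compared with $m^{-1/2}$. We therefore pass first to a stationary limit, in the manner of Furstenberg's correspondence principle [22].

Throughout this subsection $d$ is fixed, and we consider a sequence of designs with

$$m\to\infty,\qquad n/m\to\infty,\qquad\sqrt m\,\mu\to\lambda<\infty.\tag{4.1}$$

**Lemma 4.1.** *Under (4.1), $G(j,j)\to1$ uniformly for $j\in\{0,\dots,N-2\}^d$.*

*Proof.* Fix all indices but one and suppress them from the notation. Put $D_j=G(j,j)$, $E_0=0$ and $E_j=a_ja_{j+1}G(j-1,j+1)$. Expanding $xL_jL_{j+1}$ by (2.2) in two ways gives

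$$a_{j+1}^2(D_{j+1}-D_j)=E_{j+1}-E_j .$$

Let $D=\max_{j\le N-2}D_j$. From (2.2) and $|x|\le1$ we get $D_{N-1}\le CD$. Hence $|E_j|\le C\mu D$ for $j\le N-2$. The sequence $a_j^{-2}=4-j^{-2}$ is monotone and bounded, so summation by parts gives $|D_j-D_0|\le C\mu D$ for $j\le N-2$. As $\mu\to0$, it follows that $D_j=(1+O(\mu))D_0$. Apply this to each coordinate in turn, starting from $G(0,0)=1$. □

Consequently,

$$\sqrt m\,|G(j,k)|\le\lambda+o(1)\quad\text{uniformly for distinct }j,k\in\{0,\dots,N-2\}^d.\tag{4.2}$$

Taking $j=0$ shows that $\nu$ converges weakly to the uniform probability measure.

A bounded real stationary random field $(\xi_t)_{t\in\mathbb Z^d}$ has a spectral measure $\rho$ on $[0,\pi)^d$, defined by $\mathbb E\,\xi_t\xi_0=\int e^{2\mathrm it\cdot\theta}d\rho$. Let $\psi\mapsto[\psi]$ be the linear isometry from $L^2(\rho)$ to square integrable random variables with $[e^{2\mathrm it\cdot\theta}]=\xi_t$. On $(0,\pi)^d$, put

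$$d\tau=\prod_i(\pi\sin\theta_i)^{-1}d\rho .$$

**Lemma 4.2.** *Under (4.1), there is a bounded real stationary field with the following properties.*

(a) *For every $j\in\mathbb N_0^d$, the function $U_j(\theta)=e^{\mathrm ij\cdot\theta}L_j(\cos\theta)$ satisfies $|[U_j]|\le\lambda$ almost surely.*

(b) *If $F\ge0$ is continuous on $[0,\pi]^d$ and invariant under each reflection $\theta_i\mapsto\pi-\theta_i$, then*

$$\int F\,d\tau\ge2^{-d}\Big(\pi^{-d}\int_{[0,\pi]^d}\sqrt F\,d\theta\Big)^2 .$$

*Proof.* Put $h(k)=\sqrt m\int L_k\,d\nu$, with $h(k)=0$ if some $k_i<0$. Let $M=\lfloor N/2\rfloor$, and let $K$ be a random vector with independent coordinates such that

$$\mathbb P(K_i=r)=b_r:=\binom{M-r+2}2\Big/\binom{M+3}3,\qquad0\le r\le M .$$

The $b_r$ decrease from $b_0=3/(M+3)$. So $\min_iK_i\to\infty$ in probability, and a fixed translation changes the law of $K$ by $o(1)$ in total variation. By (4.2), along a subsequence the field $(h(K+2t))_t$ converges in law to a stationary field $\xi$ bounded by $\lambda$.

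Let $f$ be a fixed polynomial, with $f(\cos\theta)=\sum_uf_ue^{\mathrm iu\cdot\theta}$. By (2.2),

$$\sqrt m\int fL_k\,d\nu=\sum_uf_u(k)h(k+u).\tag{4.3}$$

Here $u$ runs over a fixed finite set. The coefficients $f_u(k)$ are bounded, and they tend to $f_u$ as $\min_ik_i\to\infty$, because $a_r\to1/2$.

Take $f=L_j$ and $k=K+j$. Only terms with $u\equiv j\pmod2$ occur. Hence $\sqrt m\,G(j,K+j)$ converges in law to $\sum_uf_u\xi_{(j+u)/2}=[U_j]$, and (4.2) gives (a).

For (b), let $f$ be nonnegative on the cube and even in each variable, and consider

$$I=\mathbb E\Big(h(K)\sqrt m\int fL_K\,d\nu\Big).$$

After substituting (4.3), the large value $h(0)=\sqrt m$ occurs for only boundedly many values of $K$. Each has probability $O(1/n)$, so together they contribute $O(m/n)=o(1)$. For all other $K$ the integrand is uniformly bounded. Therefore $I\to\sum_uf_u\mathbb E\,\xi_0\xi_{u/2}=\int f(\cos\theta)\,d\rho$.

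On the other hand, $\mathcal K(x,x')=\mathbb E\,L_K(x)L_K(x')$ is nonnegative by (2.5). Keeping the diagonal terms and applying Cauchy–Schwarz, we get

$$I=m\sum_{l,l'}w_lw_{l'}f(x_{l'})\mathcal K(x_l,x_{l'})\ge\Big(\int\sqrt{f(x)\mathcal K(x,x)}\,d\nu\Big)^2 .$$

By (2.3) and summation by parts, $\mathcal K(\cos\theta,\cos\theta)\to\prod_i2/(\pi\sin\theta_i)$ locally uniformly on $(0,\pi)^d$. The weak convergence of $\nu$ now gives

$$\int f(\cos\theta)\,d\rho\ge\Big(\int_{(0,\pi)^d}\sqrt{f(\cos\theta)}\,\prod_i\sqrt{\frac{\sin\theta_i}{2\pi}}\;d\theta\Big)^2 .$$

By uniform approximation, this holds for every continuous $f\ge0$ that is even in each variable. Choose such functions with compact support in the open cube, so that $f(\cos\theta)$ increases to $F(\theta)/\prod_i(\pi\sin\theta_i)$. Monotone convergence proves (b). □

The next lemma shows that the leading term of (2.3) obeys the same bound as $U_j$, even for small or negative $j$.

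**Lemma 4.3.** *For this field, $\rho$ is concentrated on $(0,\pi)^d$ and $\tau$ is finite. For every $j\in\mathbb Z^d$, almost surely,*

$$|[V_j]|\le\lambda,\qquad\text{where }\ V_j(\theta)=\prod_i\Big(\overline{y(\theta_i)}+y(\theta_i)e^{2\mathrm ij_i\theta_i}\Big).$$

*Proof.* By (a), $\int L_j(\cos\theta)^2d\rho\le\lambda^2$. In one variable, the Cesàro means of $L_j(\cos\theta)^2$ tend to $2/(\pi\sin\theta)$ on $(0,\pi)$ and to $\infty$ at $\theta=0$. Fatou's lemma gives the first assertion.

By (2.3), (2.4) and dominated convergence, $U_j-V_j\to0$ in $L^2(\rho)$ as $\min_ij_i\to\infty$. Hence, for every $\delta>0$,

$$\mathbb P\big(|[V_j]|>\lambda+\delta\big)\to0\qquad(\min_ij_i\to\infty).\tag{4.4}$$

Now fix $j\in\mathbb Z^d$. For $\sigma\in\{0,1\}^d$ define

$$Z_\sigma(t)=\Big[e^{2\mathrm it\cdot\theta}\prod_{\sigma_i=0}\overline{y(\theta_i)}\prod_{\sigma_i=1}y(\theta_i)e^{2\mathrm ij_i\theta_i}\Big].$$

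These fields are jointly stationary. They are real because $y(\pi-\theta)=\overline{y(\theta)}$. Expanding the product gives $[V_{j+u}]=\sum_\sigma Z_\sigma(\sigma u)$.

Suppose that $|[V_j]|>\lambda$ with positive probability. Then there are $\delta>0$ and intervals $I_\sigma$ with two properties. First, $|\sum_\sigma z_\sigma|>\lambda+\delta$ whenever $z_\sigma\in I_\sigma$ for all $\sigma$. Second, the random set

$$E=\{t:Z_\sigma(t)\in I_\sigma\text{ for all }\sigma\}$$

contains $0$ with probability $p_0>0$.

If $\prod_i\{0,u_i\}\subset E$, then $|[V_{j+u}]|>\lambda+\delta$. By (4.4) and stationarity, the probability that a given box lies in $E$ therefore tends to zero as its shortest side tends to infinity. So the expected proportion of boxes of $\{1,\dots,R\}^d$ that lie in $E$ tends to zero as $R\to\infty$. By Lemma 2.2 and Jensen's inequality, however, this proportion is at least $p_0^{2^d}$. This is a contradiction. □

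**Theorem 4.1.** *If $d\ge1$ is fixed, $m\to\infty$ and $n/m\to\infty$, then*

$$\liminf m\,\mu_L(m,N)^2\ge2\Big(1+(\sqrt6-2)\Big(\frac4\pi-1\Big)\Big)^2\Big(\frac4\pi\Big)^{2d-2}>\frac52\Big(\frac4\pi\Big)^{2d-2}.$$

*Proof.* It suffices to bound $\lambda^2$ from below under (4.1). Put $P(\theta)=\prod_{i\ge2}2\operatorname{Re}y(\theta_i)$ and define the real random variables

$$X_t=\big[\overline{y(\theta_1)}e^{2\mathrm it\theta_1}P\big],\qquad Y_t=\big[y(\theta_1)e^{2\mathrm it\theta_1}P\big],\qquad t\in\mathbb Z .$$

Since $X_0+Y_t=[V_{(t,0,\dots,0)}]$, Lemma 4.3 and stationarity give $|X_u+Y_v|\le\lambda$ for all $u,v$, almost surely. Let $[x_*-\alpha,x_*+\alpha]$ and $[y_*-\beta,y_*+\beta]$ be the smallest closed intervals containing all the $X_t$ and all the $Y_t$, respectively. Then $\alpha+\beta\le\lambda$.

Let $\mathcal S$ be the unitary operator induced by the shift in the first coordinate, and let $\mathcal I$ be its invariant $\sigma$-field. The variables $x_*,y_*,\alpha,\beta$ are $\mathcal I$-measurable. Since $\rho\{\theta_1=0\}=0$, we have $\mathbb E(X_t|\mathcal I)=\mathbb E(Y_t|\mathcal I)=0$.

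Because $|y/\bar y|=1$, each $Y_t$ is obtained from $X_t$ by one fixed unimodular function of $\mathcal S$. This operator is unitary and commutes with multiplication by indicators of invariant events. We may thus define

$$b=\mathbb E(X_0X_1|\mathcal I)=\mathbb E(Y_{-1}Y_0|\mathcal I),$$

$$a=\mathbb E\big(X_0(Y_0-Y_{-1})|\mathcal I\big)=\mathbb E\big(Y_0(X_0-X_1)|\mathcal I\big).$$

We claim that $a+b\le\alpha\beta$. Where $\alpha\beta=0$, one of the two sequences is constant, hence zero, and $a=b=0$. Where $\alpha\beta>0$, we use Bell's inequality [23],

$$u(v-v')+vv'\le|v-v'|+vv'\le1\qquad(u,v,v'\in[-1,1]).$$

Apply it to $(X_0-x_*)/\alpha$, $(Y_0-y_*)/\beta$ and $(Y_{-1}-y_*)/\beta$. Apply it again to $(Y_0-y_*)/\beta$, $(X_0-x_*)/\alpha$ and $(X_1-x_*)/\alpha$. Taking conditional expectations gives

$$\frac a{\alpha\beta}+\frac{b+y_*^2}{\beta^2}\le1,\qquad\frac a{\alpha\beta}+\frac{b+x_*^2}{\alpha^2}\le1 .$$

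Drop $x_*^2$ and $y_*^2$. The claim follows because $1/(\alpha\beta)$ lies between $1/\alpha^2$ and $1/\beta^2$.

Thus $\lambda^2\ge4\alpha\beta\ge4(a+b)$. With $d\tau'=\prod_{i\ge2}(2+2\sin\theta_i)\,d\tau$, the isometry gives

$$\mathbb E\,X_0Y_t=\int\sin\big((2t+1)\theta_1\big)\,d\tau',\qquad\mathbb E\,X_0X_1=\int\cos2\theta_1\,d\tau' .$$

Put $F_1(\theta)=2\sin\theta+\cos2\theta=1+2\sin\theta(1-\sin\theta)$. Take expectations, then use Lemma 4.2(b) and $\int_0^\pi\sqrt{1+\sin\theta}\,d\theta=4$. We obtain

$$\lambda^2\ge4\int F_1(\theta_1)\,d\tau'\ge2\Big(\frac1\pi\int_0^\pi\sqrt{F_1}\,d\theta\Big)^2\Big(\frac4\pi\Big)^{2d-2}.$$

Finally, $1\le F_1\le3/2$, so concavity gives $\sqrt{F_1}\ge1+(\sqrt6-2)(F_1-1)$. The mean of $F_1$ is $4/\pi$, and the resulting leading constant exceeds $2.52$. □

### 4.2. Nodes with coherence of optimal order

We use the point sets of Lemma 2.1 on geometrically shrinking regions, with density increasing towards the boundary. This makes both the errors and the numbers of nodes summable.

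**Theorem 4.2.** *There is an absolute constant $C$ such that, for all integers $d,B\ge1$, all $m\ge m_0(d,B)$ and all $N\le m^B$,*

$$\mu_L(m,N)\le\frac{B\,C^d}{\sqrt m}.$$

*Proof.* For $r\in\mathbb Z$ and $0<\theta<\pi$, let

$$\psi_r(\theta)=\max\{0,\,1-|\log_4\tan(\theta/2)-r|\},$$

extended by zero to the circle. Then $\sum_r\psi_r=1$ on $(0,\pi)$, and $\sin\theta\asymp4^{-|r|}$ on the support of $\psi_r$.

Call a Lipschitz function $u$ *$r$-adapted* if it is supported on an interval of length at most $C4^{-|r|}$, with $|u|\le C$ and $|u'|\le C4^{|r|}$. The function $\psi_r$ is $r$-adapted. Every $r$-adapted function satisfies

$$\sum_{|k|>T}|\hat u(k)|\le C\big(4^{|r|}/T\big)^{1/2}\quad(T\ge1),\qquad\sum_k|\hat u(k)|\le C.\tag{4.5}$$

The first bound follows from Cauchy–Schwarz and Parseval's identity for $u'$. The second follows by taking $T=4^{|r|}$ and using $|\hat u(k)|\le C4^{-|r|}$.

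Let $q=4^R$ be large and suppose that $N\le q^{2B}$. For $r\in\mathbb Z^d$ with $|r|:=\sum_i|r_i|\le R$, put $q_r=2^{|r|}q$. Let $\sigma_r$ be the measure of Lemma 2.1 with $q_r$ points, $H=q_r^{4B}$ and $h=4Bd+1$.

Suppose that $u(\theta)=\prod_iu_i(\theta_i)$, where each $u_i$ is $r_i$-adapted, and that $\omega\in\mathbb Z^d$ has $\|\omega\|_\infty\le2N$. Expand $u$ in its Fourier series and apply (4.5) with $T=q_r^3$. Since $T+2N<H$ and $4^{|r_i|}\le q_r$, we get

$$\Big|\int e^{\mathrm i\omega\cdot\theta}u\,d\sigma_r-\int e^{\mathrm i\omega\cdot\theta}u\,\frac{d\theta}{(2\pi)^d}\Big|\le\frac{B\,C^d}{\sqrt{q_r}}.\tag{4.6}$$

Let $\nu$ be the image under $\theta\mapsto\cos\theta$ of the measure

$$\sum_{|r|\le R}\ \prod_i\big(\pi\sin\theta_i\,\psi_{r_i}(\theta_i)\big)\,d\sigma_r(\theta).$$

We need not normalize its mass, since this does not affect $\mu$.

We first estimate $G$. By (2.4), each factor $\psi_{r_i}(\theta)\sin\theta\,L_{j_i}(\cos\theta)L_{k_i}(\cos\theta)$ is a sum of four terms $e^{\mathrm i\omega\theta}u(\theta)$, with $|\omega|\le2N$ and $u$ an $r_i$-adapted function. So replacing every $\sigma_r$ by normalized Lebesgue measure changes $G(j,k)$ by at most

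$$B\,C^d\sum_rq_r^{-1/2}\le B\,C^dq^{-1/2}.$$

After this replacement, adding the terms with $|r|>R$ gives exactly $\delta_{jk}$. Those terms contribute at most $C^d\sum_{|r|>R}4^{-|r|}\le C^d2^{-R}=C^dq^{-1/2}$. Hence $|G(j,k)-\delta_{jk}|\le BC^dq^{-1/2}$, and so $\mu\le BC^dq^{-1/2}$ for large $q$.

We next count the nodes. The function $\psi_{r_i-1}+\psi_{r_i}+\psi_{r_i+1}$ is nonnegative, $r_i$-adapted, and equal to $1$ on the support of $\psi_{r_i}$. By (4.6) with $\omega=0$, the number of nodes is at most

$$C^d\sum_{|r|\le R}\big(4^{-|r|}q_r+B\sqrt{q_r}\big)\le C^d\big(3^dq+B(2R+1)^dq^{3/4}\big)\le C_1^dq$$

for $q\ge q_0(d,B)$, where $C_1$ is absolute.

Given a large $m$, take the largest $q=4^R$ with $C_1^dq\le m$. Then $q>m/(4C_1^d)$ and $N\le m^B\le q^{2B}$, which completes the proof. □

## 5. Consequences for the Reconstruction of Sparse Polynomials

The QOMP condition in [1, Theorem 3.1] requires $\mu\le\gamma/s$ with $\gamma=1/4$. The condition $\mu<1/(2s-1)$ corresponds asymptotically to $\gamma=1/2$.

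**Corollary 5.1.** *Fix $d\ge1$ and $\gamma>0$. Let $s\to\infty$ and $n/s^2\to\infty$, and let $m_*$ be the least number of nodes of a design with $\mu\le\gamma/s$.*

(a) *For the Chebyshev system, $m_*\ge(2^d-o(1))s^2/\gamma^2$. If $d\ge3$ is odd and $N^{d-1}\le s^2/\gamma^2$, then $m_*\sim2^ds^2/\gamma^2$.*

(b) *For the Legendre system, $m_*\ge\frac52(4/\pi)^{2d-2}s^2/\gamma^2$ for large $s$. If $N$ is at most a fixed power of $s$, then $m_*=O(s^2)$.*

*Proof.* For the lower bounds, it suffices to consider subsequences with $m_*=O(s^2)$. Along these, $n/m_*\to\infty$, and (1.1) forces $m_*\to\infty$. So Theorems 3.1 and 4.1 apply.

For the upper bound in (a), use Theorem 3.2 with $m=\lceil(2^d+\varepsilon)s^2/\gamma^2\rceil$ and let $\varepsilon\to0$. For the upper bound in (b), use Theorem 4.2 with $m$ a large multiple of $s^2$. □

In this regime, no choice of nodes or weights lets the coherence argument of [1] apply to Chebyshev expansions with fewer than $(16\cdot2^d-o(1))s^2$ samples. The factor $d^24^d$ in [9] cannot be replaced by anything subexponential in $d$ through a better coherence estimate.

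**Remark 5.1.** These bounds limit coherence as a certificate. They do not limit the algorithms themselves, since restricted isometry arguments give recovery from nearly linearly many random samples [12]. The asymptotic statements keep $d$ fixed, and the constructions use weights except in Remark 3.1. For $d=1$ and for even $d$, sharpness is proved only along a sequence, with no specified growth rate for $n/m$. The exact Legendre constant remains open.
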